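\documentclass[twoside,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Proof of the Regret Bound for Sub-Sampling\\ and Its Range of Validity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sub-Sampling (SS) is a bandit policy that Huang, Li, Ye, Li and Zhang (2020) use to evaluate hyperparameter configurations. Their main theorem gives a logarithmic regret bound for exponential families in which each arm has its own dispersion. We show that the theorem is false in this generality: for losses $\mathcal N(0,4)$ and $\mathcal N(1,1)$, the regret after $N$ evaluations is at least $N^{3/4-o(1)}$. We give a short, self-contained proof of the bound, with the stated constant, whenever the best arm has the smallest dispersion, ties allowed. This includes asymptotic optimality in every one-parameter exponential family, and no weaker condition on the dispersions alone suffices in any family. The proof rests on one pathwise inequality and one symmetry argument, and it needs less forced exploration than the earlier analyses of SS.
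\end{abstract}

\section{Introduction}\label{sec:intro}

Dividing a limited number of training runs among hyperparameter configurations is a multi-armed bandit problem in which the loss distributions are unknown. Sub-sampling policies suit this problem because they need no model of the losses. They compare a rarely evaluated arm with equally long stretches of the history of the most evaluated arm, called the leader. \citet{chan2020} introduced such a policy and proved that it attains the lower bound of \citet{lai1985} in one-parameter exponential families. \citet{huang2020} use this comparison rule under the name SS. Their Theorem~1 extends the regret bound to families with an arm-dependent dispersion $\phi_k$.

In this paper we give a simpler proof of that bound. The statement needs a correction first, since \emph{as printed it is false}. If the best arm is noisier than a competitor, an unlucky start can make it look worse than every stretch of the competitor's history for a very long time (Theorem~\ref{thm:lower}). We therefore prove the bound under the hypothesis that $\phi_*\le\phi_k$ for all $k$, where $\phi_*$ is the dispersion of the best arm (Theorem~\ref{thm:upper}). These are exactly the dispersions for which the bound holds whatever the means are (Corollary~\ref{cor:iff}).

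The simplification comes from never estimating the probability of an event at a given round. We show that there is a single random count $M$ beyond which only the best arm can lead. Hence a suboptimal arm $k$ is evaluated at most
\[
1+\max(M,\,q_N,\,L)
\]
times. Here $q_N$ is the forced exploration threshold, and $L$ is the length of the longest stretch over which the best arm looks about as bad as arm $k$. A union bound on $L$ gives the main term. A three-line symmetry computation shows that $M$ is negligible. Unequal dispersions cost one further elementary lemma.

\section{Related Work}\label{sec:related}

This section describes the existing proofs and the ideas we take from them.

\subsection{Subsample-Mean Comparison}

Sub-sampling for bandits originates with \citet{baransi2014}. They also introduced the \emph{balance function}, the probability that one sample mean of the best arm loses against many independent sample means of another arm. The closest work to ours is Theorem~1 of \citet{chan2020}, which is the equal-dispersion case of the bound. Three ingredients of our proof come from that analysis: the lead changes hands only through a tie, the leader's history can be cut into independent blocks, and two arms of one family have a monotone likelihood ratio. Chan assembles them by estimating, round by round, the probability that a suboptimal arm takes or keeps the lead. His theorem assumes $q_n/\log\log n\to\infty$.

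\citet{huang2020} prove Chernoff bounds for each arm and then appeal to a lemma of Chan. Such bounds do not compare the tails of different arms. Some comparison of this kind, such as condition (C3) of \citet{chan2020}, is needed, and it can fail when the dispersions differ.

\subsection{Sub-Sampling Duelling Algorithms}

\citet{baudry2020} and \citet{baudry2021} treat related policies that use a random block or the last block of the leader's history; see also \citet{baudry2022}. Their proofs have three stages. A decomposition modelled on Chan's reduces the problem to the probability that the best arm has at most $(\log r)^2$ observations at round $r$. A counting argument then finds many lost duels on disjoint blocks. Finally the balance function is estimated.

For SS, our variable $M$ removes the decomposition over rounds, the intermediate scale and the counting of duels. Our estimate of the balance function (Lemma~\ref{lem:blocks}) is one inequality, valid for all block lengths and all numbers of blocks, and its proof needs no truncation.

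\subsection{Unequal Variances}

The danger of unequal scales has been noticed before. \citet{chan2020} switches to $t$-statistics for normal arms with unequal variances, and his Example~7 shows numerically that mean comparisons do poorly on two uniform arms of different widths. \citet{honda2014} prove polynomial regret for Thompson sampling under some priors on an unknown variance, again because the best arm can be starved. Theorem~\ref{thm:lower} proves a lower bound of this kind for SS.

We also use three classical devices: the union bound for long windows of \citet{erdos1970}, the fourth moment method \citep{berger1997}, and the cycle lemma \citep{dvoretzky1947}. The forms we need are proved below.

\section{Multi-Armed Bandit Problem}\label{sec:mab}

We work in the model of Sections 3 and 5 of \citet{huang2020}. There are $K\ge2$ arms. The $t$-th evaluation of arm $k$ returns a loss $Y_t^{(k)}$ with density $f_k$ and mean $\mu_k$. All losses are independent, and we regard them as drawn in advance. As in that paper the best arm is unique. We label it $1$, and the subscripts $*$ and $1$ are interchangeable, so $\mu_*=\mu_1<\mu_k$ for $k\ne1$. If $N_k$ of the first $N$ evaluations go to arm $k$, the cumulative regret is
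\[
R_N=\sum_{k\ne1}(\mu_k-\mu_*)\,\E N_k .
\]
A \emph{window} is a run $Y_l^{(k)},\dots,Y_u^{(k)}$ of consecutive losses of one arm. Its mean is written $\bar Y^{(k)}_{l:u}$.

\section{The Sub-Sampling Policy}\label{sec:ss}

SS proceeds in rounds. At the start of a round, $n_k$ denotes the number of observations of arm $k$, its \emph{count}, and $n=\sum_kn_k$. The \emph{leader} $\zeta$ is the arm with the largest count. Ties go to the smaller sample mean, and remaining ties are broken arbitrarily. An arm $k$ \emph{qualifies} if $n_k<n_\zeta$ and at least one of the following holds:
\begin{itemize}
\item[(a)] $n_k<q_n$;
\item[(b)] $\bar Y^{(k)}_{1:n_k}\le\bar Y^{(\zeta)}_{j:(j+n_k-1)}$ for some $1\le j\le n_\zeta-n_k+1$.
\end{itemize}
The threshold $q_n$ is nonnegative and nondecreasing, with
\begin{equation}\label{eq:q}
q_n\to\infty,\qquad q_n=o(\log n).
\end{equation}
\citet{chan2020} and \citet{huang2020} also assume $q_n/\log\log n\to\infty$, which we do not need.

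\begin{algorithm}[ht]
\caption{Sub-Sampling \citep{chan2020,huang2020}}\label{alg:ss}
\begin{algorithmic}[1]
\STATE In round $1$, evaluate every arm once.
\FOR{rounds $2,3,\dots$}
\STATE Determine the leader and the qualifying arms.
\STATE Evaluate each qualifying arm once, in any order. If there is none, evaluate the leader.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\citet{huang2020} also attach a training budget to each round. In the model of their theorem the losses of an arm are identically distributed and $N\to\infty$, so we omit the budgets and let the policy run indefinitely.

\section{Theoretical Results}\label{sec:theory}

Let $f_k=f(\cdot,\theta_k,\phi_k)$ belong to the exponential family
\begin{equation}\label{eq:family}
f(y,\theta,\phi)=e^{(\theta y-g(\theta))/\phi}\,h(y,\phi),\qquad\theta\in\Theta,\ \phi>0,
\end{equation}
where $\Theta$ is an open interval on which $g''>0$. The dominating measure may depend on $\phi$. A variable $Y$ with this density has mean $g'(\theta)$ and satisfies
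\begin{equation}\label{eq:cgf}
\log\E e^{tY}=\frac{g(\theta+\phi t)-g(\theta)}{\phi}\qquad(\theta+\phi t\in\Theta).
\end{equation}
In particular, the mean of $s$ independent copies of $Y$ has parameters $(\theta,\phi/s)$. Write $b$ for the inverse of $g'$. By \eqref{eq:cgf}, the large deviation rate function of arm $k$ is
\[
I_k(x)=\frac{(b(x)-\theta_k)\,x-\bigl(g(b(x))-g(\theta_k)\bigr)}{\phi_k},\qquad x\in g'(\Theta).
\]
It is continuous, and positive for $x\ne\mu_k$. Markov's inequality for $\exp(ts\bar Y^{(k)}_{1:s})$, with $t=(b(x)-\theta_k)/\phi_k$, gives the Chernoff bounds
\begin{equation}\label{eq:chernoff}
P\bigl(\bar Y^{(k)}_{1:s}\ge x\bigr)\le e^{-sI_k(x)}\quad(x>\mu_k),\qquad
P\bigl(\bar Y^{(k)}_{1:s}\le x\bigr)\le e^{-sI_k(x)}\quad(x<\mu_k).
\end{equation}

Our first result is the bound of \citet[Theorem~1]{huang2020} with a hypothesis on the dispersions added. It is proved in Appendix~\ref{app:upper}.

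\begin{theorem}\label{thm:upper}
Let the arms belong to the family \eqref{eq:family}, with $\phi_*\le\phi_k$ for every $k$. Under \eqref{eq:q}, Algorithm~\ref{alg:ss} has $\limsup_{N\to\infty}\E N_k/\log N\le1/I_*(\mu_k)$ for every $k\ne1$. Consequently
\begin{equation}\label{eq:bound}
\limsup_{N\to\infty}\frac{R_N}{\log N}\le\sum_{k:\mu_*<\mu_k}
\frac{(\mu_k-\mu_*)\,\phi_*}{(b(\mu_k)-b(\mu_*))\mu_k-\bigl(g(b(\mu_k))-g(b(\mu_*))\bigr)} .
\end{equation}
\end{theorem}

When all arms share one dispersion, the proof uses \eqref{eq:family} only at that value. It therefore applies to any one-parameter exponential family, including the Bernoulli family. There $I_*(\mu_k)=\E\log\bigl(f_k(Y_1^{(k)})/f_*(Y_1^{(k)})\bigr)=KL(f_k,f_*)$, and we recover the optimality statement of \citet{chan2020} and \citet{huang2020} in full.

\begin{corollary}\label{cor:one}
If the arms belong to a one-parameter exponential family and \eqref{eq:q} holds, then Algorithm~\ref{alg:ss} attains the Lai--Robbins rate:
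\[
\limsup_{N\to\infty}\frac{R_N}{\log N}\le\sum_{k:\mu_*<\mu_k}\frac{\mu_k-\mu_*}{KL(f_k,f_*)} .
\]
\end{corollary}

The next theorem, proved in Appendix~\ref{app:lower}, shows that the added hypothesis cannot be dropped. It applies to every threshold allowed by \citet{huang2020}.

\begin{theorem}\label{thm:lower}
Let the arms belong to the family \eqref{eq:family}, with $\mu_1<\mu_2$ and $\mu_2<\mu_k$ for all $k\ge3$. Suppose that $I_1(x)<I_2(x)$ for some $x\in g'(\Theta)$ with $x>\mu_2$. Under \eqref{eq:q}, Algorithm~\ref{alg:ss} has
\[
R_N\ge N^{1-I_1(x)/I_2(x)-o(1)} .
\]
\end{theorem}

For normal arms, $\phi_k=\sigma_k^2$ and $I_k(x)=(x-\mu_k)^2/(2\sigma_k^2)$. If $\sigma_2<\sigma_1$, letting $x\to\infty$ gives $R_N\ge N^{1-\sigma_2^2/\sigma_1^2-o(1)}$. So for two normal arms, \eqref{eq:bound} holds if and only if $\sigma_1\le\sigma_2$. With means $0,1$ and variances $4,1$, for example, \eqref{eq:bound} would give $R_N\le(8+o(1))\log N$, whereas $R_N\ge N^{3/4-o(1)}$. The same obstruction occurs in every family.

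\begin{corollary}\label{cor:iff}
Fix a family \eqref{eq:family} and dispersions $\phi_1,\dots,\phi_K$. The bound \eqref{eq:bound} holds for all choices of means with unique best arm $1$ if and only if $\phi_1=\min_k\phi_k$.
\end{corollary}

\section{Conclusions}

The regret of SS is governed by the longest misleading window of the best arm, provided that suboptimal arms lose the lead early enough. They do so when the best arm has the smallest dispersion, and this yields a short proof of the bound of \citet{huang2020}. For any other dispersions, some choice of means gives polynomial regret. Beyond Theorem~\ref{thm:lower}, we have not classified the individual mean vectors for which the bound fails in that case.

\appendix

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

We first bound the balance function. For $k\ne1$ and $s,d\ge1$, let $A_k(s,d)$ be the event that
\[
\bar Y^{(1)}_{1:s}>\bar Y^{(k)}_{((i-1)s+1):is}\qquad\text{for all }i=1,\dots,d .
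\]

\begin{lemma}\label{lem:blocks}
There are $C,c>0$ such that $P(A_k(s,d))\le Ce^{-cs}/(d+1)$ for all $k\ne1$ and $s,d\ge1$.
\end{lemma}

\begin{proof}
Let $Z_0,\dots,Z_d$ be independent copies of $\bar Y^{(k)}_{1:s}$. Independently, let $X'$ be the mean of $s$ independent draws from $f(\cdot,\theta_1,\phi_k)$. By \eqref{eq:family}, the law of $X'$ has density
\[
w(z)=\exp\bigl\{s\,[(\theta_1-\theta_k)z-g(\theta_1)+g(\theta_k)]/\phi_k\bigr\}
\]
with respect to the law of $Z_0$. Since $\theta_1<\theta_k$, the function $w$ is decreasing. At most one of the $Z_i$ is strictly larger than all the others, so symmetry and then monotonicity give
\begin{align*}
P\Bigl(X'>\max_{1\le i\le d}Z_i\Bigr)
&=\E\Bigl[w(Z_0)\,\mathbf 1\Bigl\{Z_0>\max_{1\le i\le d}Z_i\Bigr\}\Bigr]\\
&\le\frac1{d+1}\,\E\, w\Bigl(\max_{0\le i\le d}Z_i\Bigr)\\
&\le\frac1{d+1}\,\E\sqrt{w(Z_0)w(Z_1)}=\frac{e^{-c_ks}}{d+1}.
\end{align*}
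Here $c_k=\bigl[g(\theta_1)+g(\theta_k)-2g\bigl(\tfrac{\theta_1+\theta_k}2\bigr)\bigr]/\phi_k$ by \eqref{eq:cgf}, and $c_k>0$ by strict convexity.

If $\phi_1=\phi_k$, then $X'$ has the law of $\bar Y^{(1)}_{1:s}$ and we are done. If $p=\phi_1/\phi_k<1$, condition on the $Z_i$ and apply Lemma~\ref{lem:disp} below with dispersions $\phi_1/s$ and $\phi_k/s$. Replacing $X'$ by $\bar Y^{(1)}_{1:s}$ then costs at most the constant factor $4/(p(1-p))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $k\ne1$. Take $\varepsilon>0$ so small that all the numbers $\mu_j\pm\varepsilon$ lie in $g'(\Theta)$ and $\mu_1+\varepsilon<\mu_j-\varepsilon$ for $j\ne1$. Define three random variables.
\begin{itemize}
\item $T$ is the least positive integer such that $|\bar Y^{(j)}_{1:s}-\mu_j|<\varepsilon$ for all arms $j$ and all $s\ge T$. By \eqref{eq:chernoff} and a union bound, $P(T>m)$ decays exponentially in $m$. Arm $1$ wins every tie at a count of $T$ or more.
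\item $M\le\infty$ is the supremum of $T$ and of all $m$ such that some suboptimal arm receives its $m$-th evaluation as the leader.
\item $L$ is the greatest length of a window of $Y^{(1)}_1,\dots,Y^{(1)}_N$ with mean at least $\mu_k-\varepsilon$, or $0$ if there is none.
\end{itemize}

\emph{Step 1: a pathwise bound.}
The largest count rises only when the leader is evaluated. So if a round starts with largest count $\ell>M$, the first arm to reach $\ell$ did so as the leader, and it must be arm $1$. This arm still has count $\ell$ and wins any tie, so it leads the round.

Now suppose that the $(s+1)$-th evaluation of arm $k$ is among the first $N$ evaluations, with $s>\max(M,q_N)$. In that round arm $1$ leads and arm $k$ qualifies through (b). Since $\bar Y^{(k)}_{1:s}>\mu_k-\varepsilon$, this forces $s\le L$. Hence $N_k\le1+\max(M,q_N,L)$. As $N_k\le N$, we obtain
\begin{equation}\label{eq:path}
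N_k\le1+\min(M,N)+q_N+L .
\end{equation}

\emph{Step 2: $M$ is negligible.}
Suppose $T\le m<M$. Then in some round a leader $j\ne1$ with $n_j\ge m$ is evaluated. Let $s=n_1$ in that round. Arm $1$ would have won a tie, so $s<n_j$. Since arm $1$ does not qualify, both (a) and (b) fail for it. The failure of (a) gives $s\ge q_n\ge q_m$. The failure of (b) gives $A_j(s,d)$ with $d=\max(1,\lfloor m/s\rfloor)$, because $ds\le n_j$. As $d+1>m/s$, Lemma~\ref{lem:blocks} and a union bound over $j$ and $s$ yield
\[
P(M>m)\le P(T>m)+\frac{CK}{m}\sum_{s\ge q_m}se^{-cs}=o(1/m),
\]
where we used $q_m\to\infty$. Therefore $\E\min(M,N)=\sum_{m=0}^{N-1}P(M>m)=o(\log N)$.

\emph{Step 3: the main term.}
Put $I=I_1(\mu_k-\varepsilon)$. There are at most $N$ windows of each length, so \eqref{eq:chernoff} gives $P(L\ge s)\le Ne^{-sI}/(1-e^{-I})$. Using this for $s>(\log N)/I$, and the bound $1$ otherwise,
\[
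\E L=\sum_{s\ge1}P(L\ge s)\le\frac{\log N}{I}+\frac1{(1-e^{-I})^2}.
\]
Taking expectations in \eqref{eq:path} gives $\limsup_N\E N_k/\log N\le1/I_1(\mu_k-\varepsilon)$. Let $\varepsilon\downarrow0$. Multiplying by $\mu_k-\mu_*$ and summing over $k$ gives \eqref{eq:bound}.
\end{proof}

For equal dispersions the proof is complete. The remaining lemma says that lowering the dispersion raises a tail probability by at most a constant factor.

\begin{lemma}\label{lem:disp}
Let $X\sim f(\cdot,\theta,\phi)$ and $X'\sim f(\cdot,\theta,\phi/p)$ with $0<p<1$, and put $v=p(1-p)$. Then $P(X'>x)\ge\frac v4P(X>x)$ for every real $x$.
\end{lemma}

\begin{proof}
Take $\xi_1,\dots,\xi_n\sim f(\cdot,\theta,n\phi)$ and $B_1,\dots,B_n\sim\mathrm{Bernoulli}(p)$, all independent, and set
\[
S_n=\frac1n\sum_i\xi_i,\qquad S_n'=\frac1{np}\sum_iB_i\xi_i .
\]
Write $\kappa(t)=\log\E e^{tX'}$. By \eqref{eq:cgf}, $S_n$ has the law of $X$, and for $t$ in a fixed neighbourhood of $0$,
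\[
\E e^{tS_n'}=\bigl(1-p+pe^{\kappa(t)/(np)}\bigr)^n\longrightarrow e^{\kappa(t)} .
\]
Hence $S_n'$ converges to $X'$ in distribution.

Condition on the $\xi_i$, and let $V=np(S_n'-S_n)=\sum_i(B_i-p)\xi_i$ and $Q=\sum_i\xi_i^2$. Then $\E V=0$ and $\E V^2=vQ$. Also $\E V^4\le vQ^2$, because $\E(B_i-p)^4\le v$ and $3v^2\le v$. The H\"older and Cauchy--Schwarz inequalities give
\[
(\E V^2)^3\le(\E|V|)^2\,\E V^4=4(\E V^+)^2\,\E V^4\le4P(V\ge0)\,\E V^2\,\E V^4 .
\]
So $P(V\ge0)\ge v/4$ if $Q>0$, and this is trivial if $Q=0$.

Removing the conditioning, $P(S_n'\ge y)\ge\frac v4P(X\ge y)$ for every $y$. Since $[y,\infty)$ is closed,
\[
P(X'\ge y)\ge\limsup_nP(S_n'\ge y)\ge\tfrac v4P(X\ge y).
\]
Let $y\downarrow x$.
\end{proof}

\begin{remark}
Two variants of the model need only small changes.

(i) Suppose several arms share the best distribution. In Step~1 the leader is then some best arm, so take $L$ over the windows of all best arms. This replaces $N$ by $KN$ in Step~3. In Step~2 use any fixed best arm.

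(ii) Suppose that, as for the binomial family, \eqref{eq:family} exists only for $\phi\in\{\phi_0,\phi_0/2,\phi_0/3,\dots\}$. In Lemma~\ref{lem:blocks}, $X=\bar Y^{(1)}_{1:s}$ and $X'$ are then distributed as means of $u=s\phi_0/\phi_1$ and $u'=s\phi_0/\phi_k\le u$ independent copies of one variable. A mean of $u$ terms is the average of its $u$ cyclic window means of length $u'$, so $P(X>x)\le uP(X'>x)$. This replaces Lemma~\ref{lem:disp}, and the factor $u=O(s)$ is absorbed by adjusting $C$ and $c$.
\end{remark}

\section{Proofs of Theorem \ref{thm:lower} and Corollary \ref{cor:iff}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We construct an event on which arm $2$ leads throughout and arm $1$ receives only $O(\log N)$ evaluations. Choose $y$ with $\mu_2<y<\min(x,\mu_3,\dots,\mu_K)$, and let
\[
G=\bigl\{\bar Y^{(2)}_{1:u}<y\text{ for all }u\ge1\bigr\}\cap\bigcap_{k\ge3}\bigl\{\bar Y^{(k)}_{1:u}>y\text{ for all }u\ge1\bigr\}.
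\]
A random walk from $0$ with negative drift has a positive probability of being negative at all positive times. Otherwise the strong Markov property would make it nonnegative infinitely often, contradicting the strong law of large numbers. Applying this to each arm $k\ge2$ and using independence, we get $\gamma=P(G)>0$.

Let $s=\lceil\log(2N/\gamma)/I_2(x)\rceil$. By \eqref{eq:q}, $q_N\le s<N$ for large $N$. Define
\[
H=\bigl\{\bar Y^{(2)}_{j:(j+s-1)}<x\text{ for all }1\le j\le N\bigr\},\qquad
F=\bigl\{\bar Y^{(1)}_{1:u}\ge x\text{ for all }1\le u\le s\bigr\}.
\]
By \eqref{eq:chernoff}, $P(G\cap H)\ge\gamma-Ne^{-sI_2(x)}\ge\gamma/2$.

If $s$ numbers have a nonnegative sum, the cyclic shift that starts just after a minimal partial sum has all its partial sums nonnegative. Apply this to $Y^{(1)}_1-x,\dots,Y^{(1)}_s-x$, whose $s$ cyclic shifts have the same law. It follows that
\[
P(F)\ge\frac1sP\bigl(\bar Y^{(1)}_{1:s}\ge x\bigr)=e^{-sI_1(x)+o(s)}=N^{-I_1(x)/I_2(x)+o(1)} .
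\]
Here we used Cram\'er's theorem, which states that $s^{-1}\log P(\bar Y^{(1)}_{1:s}\ge x)\to-I_1(x)$ for $x>\mu_1$ \citep[Section~2.2]{dembo1998}.

We claim that on $F\cap G\cap H$, every round that starts with $n<N$ ends with $n_1\le s$ and with arm $2$ as the leader. On this event, as long as $n_1\le s$, the sample mean of arm $2$ is below $y$ and all other sample means are above $y$. Thus arm $2$ wins all ties, and the claim holds for round $1$. Suppose a later round starts in the claimed state with $n<N$. If $n_1=s$, arm $1$ does not qualify: (a) fails because $s\ge q_N$, and (b) fails by $F$ and $H$. So $n_1\le s$ after the round. Qualifying arms can at most draw level with the leader, so arm $2$ keeps the lead. This proves the claim.

Hence $N_1\le s$ on $F\cap G\cap H$. Since $F$ is independent of $G\cap H$,
\[
R_N\ge(\mu_2-\mu_1)(N-s)\,\frac\gamma2\,P(F)\ge N^{1-I_1(x)/I_2(x)-o(1)} .\qedhere
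\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iff}]
Sufficiency is Theorem~\ref{thm:upper}. Conversely, suppose after relabelling that $\phi_2<\phi_1$. Fix $\theta_1\in\Theta$ and $x\in g'(\Theta)$ with $x>\mu_1$. As $\theta_2\downarrow\theta_1$,
\[
I_2(x)\longrightarrow\frac{\phi_1}{\phi_2}\,I_1(x)>I_1(x).
\]
Choose $\theta_2>\theta_1$ so close to $\theta_1$ that $\mu_2<x$ and $I_2(x)>I_1(x)$, and choose $\theta_k>\theta_2$ for $k\ge3$. By Theorem~\ref{thm:lower} the regret grows at least as a power of $N$, so \eqref{eq:bound} fails.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Baransi et~al.(2014)]{baransi2014}
A.~Baransi, O.-A. Maillard, and S.~Mannor.
Sub-sampling for multi-armed bandits.
In \emph{ECML PKDD}, 2014.

\bibitem[Baudry(2022)]{baudry2022}
D.~Baudry.
\emph{Non-Parametric Algorithms for Multi-Armed Bandits}.
PhD thesis, Universit\'e de Lille, 2022.

\bibitem[Baudry et~al.(2020)]{baudry2020}
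D.~Baudry, E.~Kaufmann, and O.-A. Maillard.
Sub-sampling for efficient non-parametric bandit exploration.
In \emph{NeurIPS}, 2020. arXiv:2010.14323.

\bibitem[Baudry et~al.(2021)]{baudry2021}
D.~Baudry, Y.~Russac, and O.~Capp\'e.
On limited-memory subsampling strategies for bandits.
In \emph{ICML}, 2021. arXiv:2106.10935.

\bibitem[Berger(1997)]{berger1997}
B.~Berger.
The fourth moment method.
\emph{SIAM Journal on Computing}, 26(4):1188--1207, 1997.

\bibitem[Chan(2020)]{chan2020}
H.~P. Chan.
The multi-armed bandit problem: An efficient nonparametric solution.
\emph{The Annals of Statistics}, 48(1):346--373, 2020. arXiv:1703.08285.

\bibitem[Dembo and Zeitouni(1998)]{dembo1998}
A.~Dembo and O.~Zeitouni.
\emph{Large Deviations Techniques and Applications}.
Springer, second edition, 1998.

\bibitem[Dvoretzky and Motzkin(1947)]{dvoretzky1947}
A.~Dvoretzky and T.~Motzkin.
A problem of arrangements.
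\emph{Duke Mathematical Journal}, 14:305--313, 1947.

\bibitem[Erd\H{o}s and R\'enyi(1970)]{erdos1970}
P.~Erd\H{o}s and A.~R\'enyi.
On a new law of large numbers.
\emph{Journal d'Analyse Math\'ematique}, 23:103--111, 1970.

\bibitem[Honda and Takemura(2014)]{honda2014}
J.~Honda and A.~Takemura.
Optimality of Thompson sampling for Gaussian bandits depends on priors.
In \emph{AISTATS}, 2014.

\bibitem[Huang et~al.(2020)]{huang2020}
Y.~Huang, Y.~Li, H.~Ye, Z.~Li, and Z.~Zhang.
An asymptotically optimal multi-armed bandit algorithm and hyperparameter optimization.
arXiv:2007.05670, 2020.

\bibitem[Lai and Robbins(1985)]{lai1985}
T.~L. Lai and H.~Robbins.
Asymptotically efficient adaptive allocation rules.
\emph{Advances in Applied Mathematics}, 6:4--22, 1985.

\end{thebibliography}

\end{document}
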